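# A Sharp Initialization Threshold for Robust Matrix Factorization with Nonconvex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The RMFNL algorithm factorizes a matrix under a nonconvex loss by majorization minimization. It is started from a Gaussian point, and its limit points are known to be critical. In this paper, we ask which critical points it finds. We consider a fully observed $n\times n$ sign matrix of rank one, with no noise and no outliers, and the log-sum loss with parameter $\theta$. The outcome has a sharp threshold at initialization variance $(1+\theta)/\log_2 n$. Below the threshold, the matrix is recovered exactly with high probability. Above it, and up to a variance of constant order, the algorithm returns the sign pattern of its own initialization on all but a vanishing fraction of the entries. The $\ell_1$-loss has no threshold at this scale, and succeeds from starting points on which the log-sum loss fails.

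## 1 Introduction

Robust matrix factorization (RMF) fits a low-rank product to data that may contain outliers. The usual choice of loss is the $\ell_1$-loss [5], for which the RMF-MM algorithm [14] uses majorization minimization (MM). Yao and Kwok [18] proposed concave losses, such as the log-sum penalty (LSP) [3], which give less weight to large residuals. Their algorithm, RMFNL, starts from Gaussian random factors and is more accurate than RMF-MM in their experiments.

However, the guarantee for RMFNL only says that limit points are critical. At a random starting point, a large residual need not indicate an outlier. It may instead indicate an entry whose sign has been guessed wrongly. A concave loss gives such entries less weight, and so reinforces the guess. It is natural to ask whether the data or the guess prevails.

In this paper, we answer this question for clean rank-one sign matrices, on which a failure cannot be blamed on the data. Let the initial entries have variance $\sigma^2$. We show that RMFNL with the LSP has a phase transition at
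$$\sigma^2\log_2 n=1+\theta .$$
Below it, the matrix is recovered exactly. Above it, and for $\sigma$ up to an explicit constant, about half of the entries keep the wrong sign forever. For example, with the parameters of [18] and a standard Gaussian start, RMFNL fails on a large matrix whose entries all equal 5. In contrast, RMF-MM succeeds whenever $\sigma^4\log n\to0$.

The threshold comes from a race between two effects. The component along the true factors starts at about $\sigma/\sqrt n$ and doubles in each iteration, so it needs about $\frac12\log_2n$ iterations to take over. Meanwhile, reweighting amplifies the random pattern, which saturates after about $(1+\theta)/(2\sigma^2)$ iterations. The proof has to follow a nonsmooth, implicitly defined update through a growing number of iterations, and then control it for all time.

**Notation.** $\operatorname{Sign}(t)$ is the subdifferential of $|t|$. Positive constants $c,C$ may change from line to line, and depend only on $\theta$ unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. From Section 3.2 on, indices $i,j$ range over $(0,1)$, and statements about them hold almost everywhere. Then $\mathbb E$ integrates over all indices, $\mathbb E_j$ over $j$ only, and $\mathbb E[\,\cdot\,;A]$ over the set $A$. Moreover, $|A|$ is the measure of $A$, and $\|\cdot\|$ is the $L^2$-norm.

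## 2 Related Work

### 2.1 RMF-MM and RMFNL

For rank one and a fully observed $M\in\mathbb R^{n\times n}$, the problem in [18] is
$$\min_{u,v}\ \sum_{i,j}\phi(|M_{ij}-u_iv_j|)+\frac\lambda2\sum_i(u_i^2+v_i^2).\tag{1}$$
Given $(u,v)$, RMFNL forms the weights $w_{ij}=\phi'(|M_{ij}-u_iv_j|)$. (The weights printed in [18] omit $M_{ij}$, which the majorization requires.) It then moves to $(u^+,v^+)=(u+\bar u,v+\bar v)$, where $(\bar u,\bar v)$ minimizes the surrogate
$$\sum_{i,j}w_{ij}\Big(|M_{ij}-L_{ij}|+\frac{\bar u_i^2+\bar v_j^2}2\Big)+\frac\lambda2\sum_i\big((u_i^+)^2+(v_i^+)^2\big),\qquad L_{ij}=u_iv_j+\bar u_iv_j+u_i\bar v_j.\tag{2}$$
The LSP is $\phi(t)=\log(1+t/\theta)$ with $\theta>0$. The choice $\phi(t)=t$ gives RMF-MM.

### 2.2 Landscapes and Random Initialization

With the $\ell_1$-loss and no regularizer, a rank-one matrix without zero entries has no spurious local minima [12]; see also [6, 9]. In the symmetric case, the subgradient method with suitable stepsizes finds a global minimum from almost every starting point [2]. Local optimality in the presence of outliers is studied in [8]. Small random initialization is known to suffice in robust matrix sensing [15] and in rank-one matrix completion [13]. These results do not identify a scale at which recovery fails.

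On the negative side, spurious minima can arise from special observation patterns [17], and from finite sampling in robust phase retrieval [16]. Their existence does not show that a random start reaches them. Closest in spirit is [11], where randomly initialized EM is shown to fail on Gaussian mixtures with many components. To our knowledge, neither the failure of RMFNL from a random start nor a sharp initialization threshold for it has been established.

Three ideas below come from earlier work. Following the growth of a small initial correlation along a population trajectory is used in [4]. The amplification of $n^{-1/2}$ fluctuations in logarithmic time is familiar for interacting particles [7]. Testing stationarity by scaling a set of rows against a set of columns is used in [6, 12].

## 3 Proposed Analysis

### 3.1 Data and Initialization

**Assumption 1.** $M=xy^\top$ with $x,y\in\{\pm1\}^n$, and $0<\lambda\le1$. Each surrogate (2) is minimized exactly.

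**Assumption 2.** The entries of $u^0$ and $v^0$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

Both $\lambda$ and $\sigma$ may depend on $n$, while $\theta$ is fixed. Unless a loss is named, statements apply to both the LSP and the $\ell_1$-loss.

Let $w(z)=\phi'(|1-z|)$ and $\kappa=w'(0)/w(0)$. For the LSP, $w(z)=1/(\theta+|1-z|)$ and $\kappa=1/(1+\theta)$. For the $\ell_1$-loss, $w=1$ and $\kappa=0$.

For the LSP, a prediction $z$ with a random sign has average loss $G(z)=\frac12[\phi(|1-z|)+\phi(|1+z|)]$. It satisfies (Appendix A.1)
$$G(z)-G(0)\le\tfrac12\kappa^2\big(\max(1,\theta)z^4-z^2\big).\tag{3}$$
Thus, a small random guess has lower loss than predicting zero. Let $\sigma_0$ be the infimum of those $\sigma>0$ for which the expectation of $G(u_1^0v_1^0)$ is at least $G(0)$. By (3),
$$\sigma_0^2\ge\frac1{3\sqrt{\max(1,\theta)}}.$$

### 3.2 Problem Reformulation

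The algorithm commutes with permutations and sign changes of rows and columns. We may therefore take $M_{ij}=1$, and sort $u^0,v^0$ increasingly. Identify a vector with a step function on $n$ equal cells of $(0,1)$, and put $\ell=\lambda/n$. After division by $n^2$, the objective is
$$H(u,v)=\mathbb E\,\phi(|1-u_iv_j|)+\tfrac\ell2(\|u\|^2+\|v\|^2).$$
Let $F(\bar u,\bar v)$ be the surrogate (2), normalized in the same way.

Both $H$ and $F$ also make sense for arbitrary $u,v\in L^2$ with $\ell=0$. We call either kind of pair a *state*, and read $1/n$ as zero for the second kind. Put
$$w_{ij}=w(u_iv_j),\qquad D_i=\mathbb E_jw_{ij},\qquad D_j'=\mathbb E_iw_{ij}.$$

**Proposition 3.1.** *The minimizer of $F$ is unique. It is characterized by the existence of $s_{ij}\in\operatorname{Sign}(1-L_{ij})$ such that*
$$D_i\bar u_i+\ell u_i^+=\mathbb E_j[w_{ij}s_{ij}v_j],\qquad D'_j\bar v_j+\ell v_j^+=\mathbb E_i[w_{ij}s_{ij}u_i].\tag{4}$$
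*Moreover,*
$$H(u,v)-H(u^+,v^+)\ge\tfrac12\mathbb E[D\bar u^2]+\tfrac12\mathbb E[D'\bar v^2].\tag{5}$$
*If states converge in $L^2$ and $\ell\to0$, their successors converge in $L^2$ to the successor of the limit.*

Let $g$ be the standard normal quantile function, and let $\chi=\operatorname{sign}(g)$. We use one external result, due to Bobkov and Ledoux [1]. The expected squared 2-Wasserstein distance between $\mathcal N(0,1)$ and the empirical law of $n$ samples from it is $O(\log\log n/n)$. Equivalently,
$$\text{the expectations of }\|u^0-\sigma g\|^2\text{ and }\|v^0-\sigma g\|^2\text{ are }O(\sigma^2\log\log n/n).\tag{6}$$

The *reference trajectory* starts from $(\sigma g,\sigma g)$ with $\ell=0$. By uniqueness of the step, it has the form $(X^k,X^k)$, where $X^k$ is *odd*, i.e., $X^k_{1-i}=-X^k_i$.

### 3.3 Small Iterates

Because of the Gaussian tails, some entries lie near the kink of the loss even when the iterates are small in norm. We therefore keep track of a density.

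**Definition 3.1.** $X$ is *$\tau$-regular* if $X=h(g)$, where $h$ is odd and locally Lipschitz, and both $h(t)/(\tau t)$ and $h'(t)/\tau$ lie in $[\exp(-|t|),\exp(|t|)]$ for almost every $t$.

The following Proposition describes the growth of the random pattern.

**Proposition 3.2.** *Let $\tau_0=\sigma$ and $\tau_{k+1}=\tau_k(1+\kappa\|X^k\|^2)$. There is a constant $\tau_*>0$ with the following properties. For the LSP, as long as $\tau_k\le\tau_*$, the function $X^k$ is $\tau_k$-regular and*
$$\tau_{k+1}^{-2}=\tau_k^{-2}-2\kappa+O(\tau_k^2).\tag{7}$$
*For the $\ell_1$-loss, $X^k$ is $\sigma$-regular if $\sigma\le\tau_*$ and $k\sigma^4\le\tau_*$.*

Deviations from the reference trajectory follow the self-adjoint operator
$$T(p,q)=(p+\mathbb Eq,\ q+\mathbb Ep).$$
It doubles the unit vector $\mathbf b=(1,1)/\sqrt2$, and has norm one on $\mathbf b^\perp$.

**Proposition 3.3.** *After decreasing $\tau_*$, the following hold for every state $(u,v)$.*

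*(i) Let $X$ be $\tau$-regular, and let $(X^+,X^+)$ be the successor of $(X,X)$ with $\ell=0$. Put $e=(u-X,v-X)$ and $e^+=(u^+-X^+,v^+-X^+)$. If $B=\tau+\|e\|\le\tau_*$, then*
$$\|e^+-Te\|\le CB^2\|e\|+C(B/n+B^3/\sqrt n).$$

*(ii) If $B=\|(u,v)\|\le\tau_*$, and $d$ is the distance from $(u,v)$ to the line $\mathbb R\mathbf b$, then $d^+\le(1+CB^2)d+CB/\sqrt n$.*

### 3.4 Large Iterates

With the LSP, an odd trajectory learns the magnitudes of the factors but keeps its signs.

**Proposition 3.4.** *Use the LSP with $\ell=0$. Let $X\in L^2$ be odd, with $\chi X>0$ and $H(X,X)<G(0)$. Then the iterates from $(X,X)$ come arbitrarily close to $(\chi,\chi)$ in $L^2$.*

The next Proposition shows that this point traps the finite algorithm.

**Proposition 3.5.** *Use the LSP. For every $\varepsilon>0$, there is a $\delta>0$ with the following property. If a state with $\ell\le\delta$ is within $\delta$ of $(\chi,\chi)$, then there are sets $I,J$ of measure at least $1-\varepsilon$ such that all later iterates satisfy $|u_iv_j-\chi_i\chi_j|\le\varepsilon$ on $I\times J$.*

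**Remark 3.1.** The usual capture argument for MM [10] does not apply here. On $\pm1$-valued states with $\ell=0$, we have $H=G(1)(1-\mathbb Eu\,\mathbb Ev)$, so $(\chi,\chi)$ is not a local minimum in $L^2$. The proof shows instead that individual rows and columns cannot move far.

Finally, a small objective is enough for exact recovery.

**Proposition 3.6.** *There is an $\varepsilon_1>0$, independent of $n$ and $\lambda$, such that if an iterate of the finite algorithm has $H\le\varepsilon_1$, then $u^k(v^k)^\top\to M$.*

### 3.5 Convergence Analysis

We now return to the original coordinates, under Assumptions 1 and 2.

**Theorem 3.7.** *Run RMFNL with the LSP.*

*(i) If $\limsup_n\sigma^2\log_2n<1+\theta$, then w.h.p. $u^k(v^k)^\top\to M$ as $k\to\infty$.*

*(ii) Suppose that $\liminf_n\sigma^2\log_2n>1+\theta$ and $\limsup_n\sigma<\sigma_0$. For every $\varepsilon>0$, w.h.p. there are at least $(1-\varepsilon)n$ rows and $(1-\varepsilon)n$ columns on which*
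$$\big|u_i^kv_j^k-\operatorname{sign}(u_i^0v_j^0)\big|\le\varepsilon\quad\text{for all sufficiently large }k.$$

The signs in (ii) do not depend on $M$, and a fraction $\frac12+o(1)$ of them are wrong w.h.p.

**Theorem 3.8.** *Run RMF-MM. If $\sigma^4\log n\to0$, then w.h.p. $u^k(v^k)^\top\to M$.*

Thus, for $1/\log n\ll\sigma^2\ll1/\sqrt{\log n}$, the $\ell_1$-loss succeeds and the LSP fails on the same data and from the same starting point.

**Corollary 3.9.** *Let $M=a\,xy^\top$ with $x,y\in\{\pm1\}^n$ and a fixed $a>3$. Use the LSP with $\theta=1$ and $\lambda=10/n$, as in [18], and a standard Gaussian start. Then the conclusion of Theorem 3.7(ii) holds for $u_i^kv_j^k/a$.*

## 4 Conclusion

In this paper, we located the initialization variance at which RMFNL stops recovering a clean sign matrix and starts reproducing its initial guess. The threshold is $1/(\kappa\log_2n)$, where $\kappa=-\phi''(1)/\phi'(1)$ measures the concavity of the LSP. A more concave loss therefore requires a smaller start.

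The results are asymptotic in $n$. They do not cover $\sigma\ge\sigma_0$, other concave losses, missing entries or higher rank.

## References

[1] S. Bobkov and M. Ledoux. *One-dimensional empirical measures, order statistics, and Kantorovich transport distances.* Memoirs of the AMS, 2019.

[2] Z. Cai, L. Lai, and T. Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062.

[3] E. Candès, M. Wakin, and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 2008.

[4] Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.

[5] A. Eriksson and A. van den Hengel. Efficient computation of robust low-rank matrix approximations in the presence of missing data using the $L_1$ norm. *CVPR*, 2010.

[6] S. Fattahi and S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *JMLR*, 2020.

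[7] J. Garnier, G. Papanicolaou, and T.-W. Yang. Consensus convergence with stochastic effects. arXiv:1508.07313.

[8] P. Gong, L. Lai, and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

[9] J. Guan and A. M.-C. So. $\ell_1$-norm rank-one symmetric matrix factorization has no spurious second-order stationary points. arXiv:2410.05025.

[10] M. Jacobson and J. Fessler. An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms. *IEEE Trans. Image Process.*, 2007.

[11] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, and M. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NIPS*, 2016.

[12] C. Josz and L. Lai. Nonsmooth rank-one matrix factorization landscape. arXiv:2211.14848.

[13] D. Kim and H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. *NeurIPS*, 2023.

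[14] Z. Lin, C. Xu, and H. Zha. Robust matrix factorization by majorization minimization. *IEEE TPAMI*, 2018.

[15] J. Ma and S. Fattahi. Global convergence of sub-gradient method for robust matrix recovery: small initialization, noisy measurements, and over-parameterization. arXiv:2202.08788.

[16] P. Wang, M. Díaz, and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

[17] B. Yalcin, H. Zhang, J. Lavaei, and S. Sojoudi. Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. arXiv:2110.10279.

[18] Q. Yao and J. T. Kwok. Scalable robust matrix factorization with nonconvex loss. *NeurIPS*, 2018. arXiv:1710.07205.

## A Proofs

### A.1 Preliminaries

We first verify (3). The function $G$ is even. The quantity $2(G(z)-G(0))$ equals $\log(1-\kappa^2z^2)$ for $0\le z\le1$, and $\log(\kappa^2((\theta+z)^2-1))$ for $z\ge1$. Apply $\log t\le t-1$. In the second case, this gives $\kappa^2(z^2+2\theta(z-1)-2)$. The claim then follows from
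$$z^4-(2z^2+2z-4)=(z^2-\tfrac32)^2+(z-1)^2+\tfrac34>0.$$

Let $P_{ij}=w_{ij}/D_i$, and suppose that $\|u\|,\|v\|\le B$. Then
$$D_i\ge\frac c{1+B|u_i|},\qquad P_{ij}|v_j|\le C(|v_j|+B),\qquad\|P_{i\cdot}-1\|\le CB|u_i|.\tag{8}$$
These are trivial for the $\ell_1$-loss. For the LSP, $w(z)\asymp1/(1+|z|)$. The first bound is then Jensen's inequality, and the second follows from the first. For the third, use that $w$ is Lipschitz if $B|u_i|\le1$, and that $P_{ij}\le CB|u_i|$ otherwise.

We also write $f_{ij}=w_{ij}s_{ij}u_iv_j$. For the LSP, $|f_{ij}|\le C$.

### A.2 Proposition 3.1

Consider the Hilbert space with squared norm $\mathbb E[(D+\ell)\bar u^2]+\mathbb E[(D'+\ell)\bar v^2]$. By Cauchy–Schwarz, the map $(\bar u,\bar v)\mapsto w_{ij}(\bar u_iv_j+u_i\bar v_j)$ is bounded from this space into $L^1$. Hence $F$ is continuous and 1-strongly convex on it, and (4) is the optimality condition. For step functions, the finite-dimensional minimizer satisfies (4), so the two notions of a step agree.

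As in [18], concavity of $\phi$ and $|\bar u_i\bar v_j|\le\frac12(\bar u_i^2+\bar v_j^2)$ give $H(u^+,v^+)-H(u,v)\le F(\bar u,\bar v)-F(0,0)$. Strong convexity then gives (5).

Let $\|u\|,\|v\|\le B$. If $\ell>0$, then $|u_i|\le\sqrt nB$. Thus, (4) and (8) give
$$|\bar u_i|\le C(B+B^3),\qquad\text{and for }B\le1,\quad\big\|\bar u-\mathbb E_j[P_{\cdot j}s_{\cdot j}v_j]\big\|\le C\Big(\frac Bn+\frac{B^3}{\sqrt n}\Big).\tag{9}$$
The same holds for $\bar v$.

Along a convergent sequence of states, the increments are therefore uniformly bounded. The surrogates converge uniformly on sets of uniformly bounded increments. By strong convexity of the limit surrogate and $D,D'>0$, the increments converge in measure, and hence in $L^2$. ∎

### A.3 Proposition 3.2

If $X$ is $\tau$-regular, then $\|X\|\ge c\tau$ and $\mathbb E|X|^m\le C\tau^m$ for $1\le m\le4$. By a change of variables, the density $p$ of $X$ satisfies
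$$|b|\,p(b)\le C\min(1,\tau^3/|b|^3).\tag{10}$$

**Lemma A.1.** *Let $X$ be $\tau$-regular with $\tau$ small. The increment at $(X,X)$ with $\ell=0$ is $\bar X=X\gamma(X)$, where $\gamma$ is even, locally Lipschitz away from zero, and*
$$\big|\gamma(a)-\kappa\|X\|^2\big|+|a\gamma'(a)|\le C\tau^2\min(1,\tau|a|).\tag{11}$$
*For the $\ell_1$-loss, $\gamma\le0$. Moreover, the matrix $\hat L$ given by (2) for this step satisfies*
$$\big|\{j:|1-\hat L_{ij}|\le y\}\big|\le Cy\min(1,\tau^2X_i^2)\qquad(0\le y\le\tfrac12),\tag{12}$$
*and $|X_j|\asymp1/|X_i|$ on this set.*

*Proof.* Consider the even functions $\gamma$ with $|\gamma|\le\frac18$ that are $\frac18$-Lipschitz in $\log|a|$. They form a complete space under the supremum norm. Write $\partial=a\,d/da$.

For $a,b>0$, the function $\log[ab(1+\gamma(a)+\gamma(b))]$ has slope in $[\frac56,\frac76]$ in each of $\log a$ and $\log b$. It thus has a unique zero $b=b_a\asymp1/a$. Moreover, $\log b_a$ is $C$-Lipschitz both in $\log a$ and in $\gamma$.

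Condition (4) holds if $\gamma=\Gamma\gamma$, where $\Gamma\gamma=(N-2Q)/D$ for $a>0$, and
$$D(a)=\mathbb E\,w(aX),\qquad N(a)=\frac{\mathbb E[w(aX)X]}a,\qquad Q(a)=\frac1a\int_{b_a}^\infty w(ab)\,b\,p(b)\,db.$$
We have $|zw'(z)|\le Cw(z)$. Also, $\psi(z)=(w(z)-w(0))/z$ is Lipschitz, and $N(a)=\mathbb E[X^2\psi(aX)]$ because $\mathbb EX=0$. Hence
$$D\ge\frac c{1+\tau a},\qquad|\partial D|\le CD,\qquad|D-w(0)|+|\partial D|\le C\tau a,$$
$$|N|+|\partial N|\le C\tau/a,\qquad\big|N-w'(0)\|X\|^2\big|+|\partial N|\le C\tau^3a.$$
The moment bounds, together with (10) for the moving endpoint, give
$$|Q|+|\partial Q|\le C\min(\tau/a,\tau^3a).$$
By (10), the same expression bounds the Lipschitz constant of $Q(a)$ as a function of $\gamma$.

Treating $\tau a\le1$ and $\tau a>1$ separately, we see that $\Gamma\gamma$ satisfies (11), and that $\Gamma$ is $C\tau^2$-Lipschitz. So $\Gamma$ is a contraction of the space into itself, and its fixed point gives the step. For the $\ell_1$-loss, $N=0$, so $\gamma\le0$.

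Finally, $|1-\hat L_{ij}|\le y$ confines $\log|X_j|$ to an interval of length $Cy$ on which $|X_j|\asymp1/|X_i|$. So (12) follows from (10). ∎

We now prove the Proposition by induction on $k$. Write $X^k=h_k(g)$, so that $h_{k+1}=h_k\cdot(1+\gamma_k(h_k))$. Let $\Delta_k(t)$ be the larger of $|\log(h_k(t)/(\tau_kt))|$ and $|\log(h_k'(t)/\tau_k)|$. Regularity means $\Delta_k(t)\le|t|$. By (11),
$$\Delta_{k+1}(t)\le\Delta_k(t)+C_0\tau_k^2\min(1,\tau_k|h_k(t)|),\qquad\Delta_0=0.$$
For the $\ell_1$-loss, $|h_k(t)|\le\sigma|t|$, so $\Delta_k(t)\le C_0k\sigma^4|t|$, as required.

For the LSP, $\tau_{k+1}^2-\tau_k^2\ge c\tau_k^4$. Hence $S_k=\sum_{l<k}\tau_l^4\le C_1\tau_k^2$. If $3C_0C_1\tau_k^2|t|\le1$, induction on $l\le k$ gives $\Delta_l(t)\le3C_0S_l|t|\le1$. It follows that $\min(1,\tau_k|h_k(t)|)\le C\tau_k^2|t|$ for every $t$.

Summing, $\Delta_{k+1}(t)\le C\tau_{k+1}^2|t|$, which closes the induction for small $\tau_*$. This bound also gives $\|X^k\|^2=\tau_k^2(1+O(\tau_k^2))$, and (7) follows. ∎

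### A.4 Proposition 3.3

**Part (i).** Write $e=(e^u,e^v)$, and put hats on the quantities belonging to $(X,X)$. Up to the error in (9), the first component of $e^+-Te$ at $i$ is
$$\mathbb E_j[(P-\hat P)_{ij}s_{ij}v_j]+\mathbb E_j[(\hat P_{ij}s_{ij}-1)e^v_j]+\mathbb E_j[\hat P_{ij}(s-\hat s)_{ij}X_j].\tag{13}$$

*First term.* It vanishes for the $\ell_1$-loss. For the LSP, let $P^a_j=w(av_j)/\mathbb Ew(av)$. Since $|w'|\le w^2$, (8) gives
$$\mathbb E\Big[\Big|\frac{dP^a}{da}\Big||v|\Big]\le\mathbb E[P^aw(av)v^2]+C(\mathbb E[P^a|v|])^2\le C(1+B|a|)\min(B^2,a^{-2})+CB^2\le CB^2.$$
So replacing $u_i$ by $X_i$ in $P$ costs at most $CB^2|e_i^u|$. Next replace $v$ by $X$ in $P$. As $w$ is Lipschitz and $1/\hat D_i\le C(1+B|X_i|)$, this costs at most $C(1+B|X_i|)B|X_i|\|e\|$. Both costs have norm at most $CB^2\|e\|$.

*Second term.* If $s_{ij}\ne1$, then $L_{ij}\ge1$. Hence, by (9),
$$|s_{ij}-1|\le2|L_{ij}|\le2(|u_i|+CB)(|v_j|+CB).$$
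Together with (8), this bounds the norm of the second term by $CB^2\|e\|$.

*Third term.* Let $Z=|X|+B$. By (8), the term is at most $C\xi_i$ in absolute value, where $\xi_i=\mathbb E_j[Z_j|s-\hat s|_{ij}]$. Define
$$\Theta_{ij}(y)=y\,\mathbf 1\{|1-\hat L_{ij}|\le y\}.$$
We claim that, for all $t\ge0$,
$$\mathbb E_j\Theta_{ij}(tZ_j)\le CB^2t^2.\tag{14}$$
Where $tZ_j\ge\frac12$, the integrand is at most $2t^2Z_j^2$. Elsewhere, it vanishes unless $Z_j\asymp\zeta:=1/|X_i|+B$. By (12), that part contributes at most $Ct^2\zeta^2\min(1,B^2X_i^2)\le CB^2t^2$. This proves (14).

Let $r=|e^u|+|\bar u-\bar X|$, $r'=|e^v|+|\bar v-\bar X|$, and $R=\|r\|+\|r'\|\le CB$. Since $|\bar X|\le|X|$,
$$|L-\hat L|_{ij}\le2r_iZ_j+2r_j'Z_i+r_ir_j'.$$
If $s_{ij}\ne\hat s_{ij}$, then $|1-\hat L_{ij}|\le|L-\hat L|_{ij}$. So, for any function $q\ge0$, considering the largest of the four arguments below gives
$$q_iZ_j|s-\hat s|_{ij}\le2\big[\Theta_{ij}(q_iZ_j)+\Theta_{ij}(6r_iZ_j)+\Theta_{ij}(6r'_jZ_i)+\Theta_{ij}(3r_ir'_j)\big].$$
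Integrate the first three terms using (14) and the symmetry of $\hat L$. For the last, use $\Theta_{ij}(y)\le2y^2+2y|\hat L_{ij}|$ and $|\hat L_{ij}|\le2|X_iX_j|$. We obtain $\mathbb E[q\xi]\le CB^2(\|q\|^2+R^2)$. Taking $q$ proportional to $\xi$ and optimizing its norm gives $\|\xi\|\le CB^2R$.

The second component of $e^+-Te$ is treated in the same way. Since $R\le C\|e\|+C\|e^+-Te\|$ and $B$ is small, the claim follows.

**Part (ii).** Write $(u,v)=(a,a)+(e^u,e^v)$, where $a$ is a constant and $\|(e^u,e^v)\|=d$. As $\mathbb E_jP_{ij}=1$,
$$\mathbb E_j[P_{ij}s_{ij}v_j]-\mathbb Ev=\mathbb E_j[(P_{ij}-1)e_j^v]+\mathbb E_j[P_{ij}(s_{ij}-1)v_j].$$
If $s_{ij}\neq1$, then $(|e_i^u|+CB)(|e_j^v|+CB)\ge1$. Hence $|s_{ij}-1|\le C(|e^u_ie^v_j|+B|e^u_i|+B|e^v_j|)$. By (8), both terms on the right have norm at most $CB^2d$. Thus,
$$\|(u^+,v^+)-T(u,v)\|\le CB^2d+CB/\sqrt n.$$
The claim follows because $T$ does not increase the distance to $\mathbb R\mathbf b$. ∎

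### A.5 Proposition 3.4

In this proof, indices range over $(\frac12,1)$ with normalized measure. Let $Y$ be the restriction of the current iterate, suppose that $Y>0$, and put $z=Y_iY_j$.

Average the multiplier in (4) over reflection and transposition. Let $d_{ij}$ and $f_{ij}$ now denote the averages of the weight and of $f$ over the pairs $(i,j)$ and $(i,1-j)$:
$$d_{ij}=\tfrac12(w(z)+w(-z)),\qquad f_{ij}=\tfrac z2\big(w(z)s^-_{ij}-w(-z)s^+_{ij}\big),\qquad s^\mp_{ij}\in\operatorname{Sign}(1\mp L_{ij}).$$
Then $f$ is symmetric, $D_i=\mathbb E_jd_{ij}$, and
$$D_iY_i\bar Y_i=\mathbb E_jf_{ij}.\tag{15}$$
The formula for $w$ gives three facts.

- **(F1)** $|f|\le zd\asymp\min(1,z)$, and $f=-zd$ if $L>1$.
- **(F2)** If $L<1$, then $f\ge\frac z2(w(z)-w(-z))>0$. This is at least $\kappa^2z^2$ when $z\le1$.
- **(F3)** If $L>-1$, then $f<d$, because $(z-1)w(z)<(z+1)w(-z)$.

**Lemma A.2.** *$Y^+>0$ and $Y\bar Y<1$.*

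*Proof.* Let $I=\{Y^+\le0\}$ and $J=\{Y\bar Y\ge1\}$. Note that $L_{ij}=Y_i^+Y_j+Y_i\bar Y_j$. On $I^c\times J$, we have $L>0$, so $f<d$.

On $I\times J^c$, we have $f>-dY_i^2$. Otherwise, (F2) gives $L\ge1$, so $Y_i\bar Y_j\ge1$, while (F1) gives $Y_j\ge Y_i$. This would put $j$ in $J$.

By (15) and the symmetry of $f$,
$$\mathbb E[DYY^+;I]+\mathbb E[D(1-Y\bar Y);J]=\mathbb E[f+dY_i^2;I\times J^c]+\mathbb E[d-f;I^c\times J]+\mathbb E[d(1+Y_i^2);I\times J].$$
The left side is nonpositive, and all three integrands on the right are positive. Hence $I$ and $J$ are null. ∎

Thus, $Y^k>0$ for all $k$. By (5), $\mathbb EG(Y_i^kY_j^k)\le H(X,X)<G(0)$, and the numbers $\mathcal D_k=\mathbb E[D^k(\bar Y^k)^2]$ are summable.

For $t\geq1$, we have $|\{Y^k>t\}|^2G(t^2)\le G(0)$, so the laws of $Y^k$ are tight. No subsequence of $Y^k$ tends to zero in measure, since Fatou's lemma would give an objective of at least $G(0)$ in the limit. Hence there are $\Lambda,p_0>0$ such that the *core* $\{1/\Lambda\le Y^k\le\Lambda\}$ has measure at least $p_0$ for every $k$. From here on, constants may depend on the trajectory, but not on $k$. In particular, $D_i\ge c/(1+Y_i)$.

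The next Lemma prevents large and small coordinates from driving each other to infinity and zero.

**Lemma A.3.** *There is a $\delta>0$ such that, for all large $R$ and at every iteration:*

*(i) $Y^+\le R+1/R$ on $\{Y\le R\}$.*

*(ii) If $|\{Y>R\}|\le\delta R^{-2}$ and $\mathcal D\le\delta R^{-2}$, then $Y^+\le R$ on $\{Y\le R\}$.*

*Proof.* (i) For $Y_i\in[1/R,R]$, this follows from Lemma A.2. Suppose that $Y_i<1/R$ and $Y_i^+>R+1/R$. Then $L_{ij}=Y_iY_j^++\bar Y_iY_j>RY_j$. By (F1), $f_{ij}\le-cY_i$ on the core, and $f_{ij}\le CY_i/R$ everywhere. So (15) gives $\bar Y_i<0$, a contradiction.

(ii) We choose $\eta$ small, then $\delta$ small, and then $R$ large. The constants $c,C$ below do not depend on these choices.

Call $j$ *slow* if $|\bar Y_j|\le\eta^3/R$. By tightness and Markov's inequality, the other indices have measure at most $\eta$ when $\delta$ is small. By averaging over $t\in[R-\eta/R,R]$, we can choose $t$ in this interval such that
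$$\big|\{j:|tY_j^+-1|\le2\eta^3R^{-2}\}\big|\le8\eta^2.\tag{16}$$
Let $I=\{Y\le R,\ Y^+>t\}$. It suffices to show that $I$ is null.

Part (i) at level $R/2$ and Lemma A.2 give
$$Y_i>R/2\ \text{ and }\ -\eta/R<\bar Y_i<2/R\quad(i\in I),$$
$$|\bar Y_i|\le2(t-Y_i^+)+2/R\quad(i\notin I,\ Y_i\le R).$$
Using $L_{ij}=Y_i^+Y_j^+-\bar Y_i\bar Y_j$, we bound $\mathbb E_i[f_{ij};I]$ for three kinds of $j$.

(a) *$j$ is slow and $tY_j^+>1+2\eta^3R^{-2}$.* For $i\in I$, we have $L_{ij}>1$, so $f_{ij}<0$. This case includes every slow $j$ in the core, and for these $f_{ij}\le-c$.

(b) *$j$ is slow, $tY_j^+<1-2\eta^3R^{-2}$, and $Y_j>\eta/R$.* Then $Y_j\le2/R$. For $i\notin I$ with $Y_i\le R$,
$$L_{ij}\le tY_j^+-(t-Y_i^+)(Y_j^+-2|\bar Y_j|)+2\eta^3R^{-2}<1.$$
By (F2), these $i$ have $f_{ij}>0$, and those in the core have $f_{ij}\ge cY_j^2$. Therefore, (15) gives
$$\mathbb E_i[f_{ij};I]\le D_jY_j\bar Y_j-cY_j^2+C\delta R^{-2}\le(C\eta^2-c+C\delta\eta^{-2})Y_j^2<0.$$

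(c) *All other $j$.* Either $Y_j\le\eta/R$, so that $|f_{ij}|\le C\eta$ on $I$, or $j$ is not slow, or $j$ lies in the set (16). The last two sets have total measure at most $2\eta$.

Integrating over $j$, we obtain $-C\eta|I|\le\mathbb E[DY\bar Y;I]\le(-c+C\eta)|I|$. Hence $|I|=0$. ∎

**The iterates are dominated.** Let $A=\exp(\sum_k\mathcal D_k/\delta)$. Since $Y^0\in L^2$, all large $R$ satisfy $|\{Y^0>R\}|\le\delta(AR)^{-2}$. Put $R_0=R$. Let $R_{k+1}=R_k$ if $\mathcal D_k\le\delta R_k^{-2}$, and let $R_{k+1}=R_k+1/R_k$ otherwise. In both cases $R_{k+1}\le R_k(1+\mathcal D_k/\delta)$, so $R_k\le AR$.

By Lemma A.3 and induction, $Y^k\le R_k$ on $\{Y^0\le R\}$. Applying this to all large integers $R$ gives
$$Y^*:=\sup_kY^k\le C(1+Y^0)\in L^2.$$
Since $\sum_k\mathcal D_k<\infty$ and $D^k\ge c/(1+Y^*)$, we also have $\bar Y^k\to0$ almost everywhere.

**Small coordinates grow.** If $\bar Y_j\le0$, then $L_{ij}\le Y_i^*Y_j$. For small $Y_j$, (15) and (F2) would then give
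$$0\ge cY_j^2-C|\{Y^*\ge1/Y_j\}|.$$
The last measure is $o(Y_j^2)$. So there is a $y_0>0$ such that $Y_j<y_0$ implies $\bar Y_j>0$. Together with $\bar Y^k\to0$, this shows that $\inf_kY^k>0$ almost everywhere.

**Identifying the limit.** Multiply (15) by $(Y_i-1)/(Y_i+1)$, integrate, and symmetrize:
$$\mathbb E\Big[DY\bar Y\,\frac{Y-1}{Y+1}\Big]=\mathbb E\,\frac{f_{ij}\,(z-1)}{(Y_i+1)(Y_j+1)}.$$
Both integrands are bounded, and the left side tends to zero as $k\to\infty$.

For almost every $(i,j)$, the products $z^k$ stay in a compact subset of $(0,\infty)$, and $L^k-z^k\to0$. By (F1) and (F2), the integrand on the right can be positive only when $1$ lies between $L^k$ and $z^k$. Its positive part therefore tends to zero. So the whole integrand tends to zero in $L^1$, and almost everywhere along a subsequence.

By (F1) and (F2) again, $Y_i^kY_j^k\to1$ along this subsequence. Since $i$ and $j$ are independent, $Y^k\to1$ in measure along it. Domination gives convergence in $L^2$. ∎

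### A.6 Proposition 3.5

Fix a small $\rho>0$, and then a much smaller $\eta>0$. Below, $o(1)$ and all limits refer to $\eta\to0$, uniformly over states, and $c,C$ do not depend on $\rho$ or $\eta$.

Let $I$ and $J$ meet each half of $(0,1)$ in measure $(1-\eta)/2$. Let $\mu$ be the average of $\chi u$ on $I$, and $\nu$ the average of $\chi v$ on $J$. Put $\alpha=\chi u/\mu$ and $\beta=\chi v/\nu$. We show that a step preserves the conditions
$$|\alpha-1|\le\rho\text{ on }I,\qquad|\beta-1|\le\rho\text{ on }J,\qquad|\mu\nu-1|\le\rho,\qquad H\le G(1)+\eta.\tag{17}$$
This suffices, because for small $\delta$, Markov's inequality provides sets $I,J$ for which (17) holds initially. The last condition is preserved by (5).

**Step 1: the state is close to $(\chi,\chi)$ up to scaling.** On $I\times J$, let $z_{ij}=\chi_i\chi_ju_iv_j=1+O(\rho)$. Let $\mathbb E_=$ and $\mathbb E_{\ne}$ be the averages over the pairs in $I\times J$ with $\chi_i=\chi_j$ and with $\chi_i\ne\chi_j$. They agree on functions of the form $p_i+q_j$, such as $t=\log z$. The losses on the two kinds of pairs satisfy
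$$\phi(|1-z|)\ge\Big(\frac1\theta-C\rho\Big)|t|,\qquad\phi(1+z)\ge\phi(2)+\frac t{\theta+2}+ct^2.$$
As $G(1)=\phi(2)/2$, it follows that
$$H\ge(1-\eta)^2G(1)+c\,\mathbb E[t^2;I\times J]+\tfrac\ell2(\|u\|^2+\|v\|^2).$$
Hence $z\to1$ in $L^2(I\times J)$. Averaging shows that $\mu\nu\to1$, $\alpha\to1$ in $L^2(I)$, and $\beta\to1$ in $L^2(J)$. Also, $\ell\mu^2$, $\ell\nu^2$ and $\ell$ tend to zero.

By symmetry, assume that $|\mu|\ge|\nu|$, so that $|\mu|\ge\frac12$ and $|\nu|\le2$. Let $a=\bar u/u$ on $I$ and $b=\bar v/v$ on $J$. On these sets, $D,D'\asymp1$, and (4) gives
$$(D_i+\ell)u_i^2a_i=\mathbb E_jf_{ij}+o(1),\qquad(D'_j+\ell)v_j^2b_j=\mathbb E_if_{ij}+o(1).\tag{18}$$
In particular, $|a|\le C\mu^{-2}$.

**Step 2: the relative increments are small.** We use $F(\bar u,\bar v)\le F(0,0)$. The regularizer and the pairs outside $I\times J$ contribute $o(1)$ to $F(0,0)$, because $w_{ij}|1-u_iv_j|\le1$. On $I\times J$, we have $L_{ij}=\chi_i\chi_jz_{ij}(1+a_i+b_j)$. Therefore,
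$$\Big(\frac1\theta-C\rho\Big)\mathbb E_=|a_i+b_j|+\mathbb E_{\ne}[w_{ij}z_{ij}(a_i+b_j)]+c\,\mathbb E[a^2;I]\le o(1).\tag{19}$$
In the middle term, $w_{ij}z_{ij}=1/(\theta+2)+O(|z_{ij}-1|)$. Let $A_j$ be the average of $a$ over $\{i\in I:\chi_i=\chi_j\}$. Splitting $a_i+b_j=(a_i-A_j)+(A_j+b_j)$, and using that $a$ is bounded, gives
$$\mathbb E_{\ne}\big[|z_{ij}-1||a_i+b_j|\big]\le o(1)+C\rho\,\mathbb E_=|a_i+b_j|.$$
So the middle term of (19) is at least $-(\frac1{\theta+2}+C\rho)\mathbb E_=|a_i+b_j|-o(1)$. For small $\rho$, we conclude that $a\to0$ in $L^1(I)$ and $b\to0$ in $L^1(J)$.

**Step 3: the averages move slowly.** By (18) and $|\nu|\le2$,
$$\mathbb E[(D+\ell)u^2a;I]=\mathbb E[f;I\times J]+o(1)=\mathbb E[(D'+\ell)v^2b;J]+o(1)=o(1).$$
The function $\mu^2a$ is bounded, and $(D+\ell)\alpha$ tends to a positive constant in $L^1(I)$. Hence $\mu^2\mathbb E[\alpha a;I]=o(1)$. Together with Step 2, this gives
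$$\mu^+/\mu=1+o(1)\mu^{-2},\qquad\nu^+/\nu=1+o(1).\tag{20}$$
In particular, $\mu^+\nu^+\to1$, which preserves the third condition in (17).

**Step 4: each coordinate is pulled inward.** Fix $i\in I$, and let $\tilde\alpha_i=\alpha_i(1+a_i)$. For $j\in J$,
$$\chi_i\chi_jL_{ij}=\mu\nu\beta_j(\tilde\alpha_i+\alpha_ib_j).$$
If $\tilde\alpha_i\ge1+\rho/2$, this exceeds one outside a set of $j$ of measure $o(1)$. For such $j$, $f_{ij}=-w_{ij}z_{ij}$, so $\mathbb E_jf_{ij}\le-c$.

If $\tilde\alpha_i\le1-\rho/2$, it is below one outside such a set. Then $f_{ij}=w_{ij}z_{ij}$ when $\chi_i=\chi_j$, and $f_{ij}\ge-w_{ij}z_{ij}$ otherwise. So
$$\mathbb E_jf_{ij}\ge\frac12\Big(\frac1\theta-\frac1{\theta+2}\Big)-C\rho-o(1)\ge c.$$

By (18), in both cases $\tilde\alpha_i$ is closer to one than $\alpha_i$ by at least $c\mu^{-2}$. Hence, for every $i\in I$,
$$|\tilde\alpha_i-1|\le\rho-\min(\rho/2,c\mu^{-2}).$$
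In the same way, $|\beta_j(1+b_j)-1|\le\rho-\min(\rho/2,c)$ on $J$. Dividing by the ratios in (20) gives the first two conditions in (17). ∎

### A.7 Proposition 3.6

Since $\lambda>0$, the iterates are bounded, and by (5) the increments tend to zero. So every limit point $(u,v)$ has $H\le\varepsilon_1$, and satisfies (4) with $\bar u=\bar v=0$. It suffices to show that $u_iv_j=1$ for all $i,j$. Limits below refer to $\varepsilon_1\to0$.

Choose a row $i_0$ with average loss at most $\varepsilon_1$. Put $\mu=u_{i_0}$, $\alpha=u/\mu$ and $\beta=\mu v$. Then $\beta\to1$ and $\alpha\to1$ in measure, and also in $L^1$ for the $\ell_1$-loss. The regularizer shows that $\ell\mu^2\to0$ and $\ell\mu^{-2}\to0$.

Suppose that $|\alpha_i|>2$. For the LSP, $f_{ij}\le-c$ whenever $\beta_j>\frac12$, and $f$ is bounded. For the $\ell_1$-loss, $f_{ij}/|\alpha_i|$ equals $-\beta_j$ for these $j$, and is at most $|\beta_j|$ otherwise. Either case contradicts $\mathbb E_jf_{ij}=\ell u_i^2\ge0$. The same argument applies to columns, so $|\alpha|,|\beta|\le2$.

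If $\alpha_i<\frac12$, then $\mathbb E_j[w_{ij}s_{ij}\beta_j]\ge c$. But this quantity equals $\ell\mu^2\alpha_i=o(1)$. Hence $\alpha\in[\frac12,2]$, and likewise $\beta\in[\frac12,2]$.

Put $p=\log\alpha-\mathbb E\log\alpha$ and $q=\log\beta+\mathbb E\log\alpha$. As $\mathbb Ep=0$, we have $\mathbb E|p|+\mathbb E|q|\le3\,\mathbb E|p_i+q_j|$. By (4),
$$c\,\mathbb E|p_i+q_j|\le-\mathbb E[f_{ij}(p_i+q_j)]=-\ell\,\mathbb E[u^2p]-\ell\,\mathbb E[v^2q]\le o(1)\,\mathbb E|p_i+q_j|.$$
Thus, $\log(u_iv_j)=p_i+q_j=0$. ∎

### A.8 Theorem 3.7(i) and Theorem 3.8

Let $K_1=(1+c_1)\log_2(\sqrt n/\sigma)$, where $c_1>0$ is so small that $\limsup2\kappa\sigma^2K_1<1$. For the $\ell_1$-loss, note that $\sigma^4K_1\to0$. For both losses, Proposition 3.2 shows that $X^k$ is $\tau_k$-regular with $\tau_k\le C\sigma$ for all $k\le K_1$. In this proof, constants may depend on the margin in the hypothesis.

Let $e^k=(u^k-X^k,v^k-X^k)$, $m_k=\langle e^k,\mathbf b\rangle$, and $q_k=\|e^k-m_k\mathbf b\|$. Since $\mathbb EX^k=0$, we also have $m_k=\langle(u^k,v^k),\mathbf b\rangle$. In particular, $m_0\sim\mathcal N(0,\sigma^2/n)$. With $\omega=\log\log n$, (6) shows that w.h.p.
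$$|m_0|\ge\frac\sigma{\omega\sqrt n},\qquad\|e^0\|\le\omega\min\Big(|m_0|,\frac\sigma{\sqrt n}\Big).$$

**The signal doubles.** Let $k_0=\lceil\log_2\omega\rceil+2$. Any fixed power of $\omega$ is $o(\sigma^{-2})$ and $o(\sqrt n)$. So Proposition 3.3(i) gives $e^{k_0}=T^{k_0}e^0+o(|m_0|)$. Thus, $|m_k|<\sigma$ for $k\le k_0$, and at $k=k_0$,
$$q_k\le|m_k|,\qquad|m_k|\ge\sigma/\sqrt n.\tag{21}$$

Fix a small constant $\mu>0$. Suppose that (21) holds, $k\le K_1$, and $|m_k|<\mu$. Then $B=\tau_k+\|e^k\|$ satisfies $B\le3\mu$ and $B\le C\sqrt n|m_k|$. For large $n$, Proposition 3.3(i) gives
$$\|e^{k+1}-Te^k\|\le C\mu^2|m_k|.$$
Hence (21) persists, and $(2-C\mu^2)|m_k|\le|m_{k+1}|\le3|m_k|$. If $\mu$ is small, the first index $K$ with $|m_K|\ge\mu$ therefore satisfies $K\le K_1$.

**The state becomes constant.** When $|m_k|$ first exceeds $\sigma$, the state has norm at most $C\sigma$. From then until $K$, its norm is at most $C|m_k|$, and $|m_k|$ grows geometrically. By Proposition 3.3(ii), its distance to $\mathbb R\mathbf b$ at time $K$ is $O(\sigma+n^{-1/2})$. So $(u^K,v^K)$ is within $o(1)$ of a constant pair $(a,a)$ with $\mu/2\le|a|\le3\mu$.

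**Exact recovery.** For a constant pair with $a>0$ and $\ell=0$, condition (4) gives
$$a^+=\min\big(2a,\tfrac12(a+1/a)\big).$$
This iteration converges to one, uniformly for $a$ in compact subsets of $(0,\infty)$. The case $a<0$ is symmetric. By the continuity in Proposition 3.1 and compactness, $H\le\varepsilon_1$ after a bounded number of further steps, for all large $n$. Proposition 3.6 completes the proof. ∎

### A.9 Theorem 3.7(ii)

It suffices to prove the claim along a further subsequence of any given subsequence of $n$. So we may assume that $\sigma\to\sigma_\infty<\sigma_0$. We first find indices $K=K(n)$ and a function $X$, satisfying the hypotheses of Proposition 3.4, such that
$$\|(u^K,v^K)-(X,X)\|\to0\quad\text{in probability}.\tag{22}$$
If $\sigma_\infty>0$, take $K=0$ and $X=\sigma_\infty g$, and use (6) and the definition of $\sigma_0$.

If $\sigma_\infty=0$, fix a small constant $\bar\tau\le\tau_*/2$. Let $K$ be the first index with $\tau_K\ge\bar\tau$, so that $\tau_K\le2\bar\tau$. Since $\tau_{k+1}/\tau_k\ge1+c\tau_k^2$,
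$$\sum_{k<K}\tau_k^2\le C\log(1/\sigma)=O(\log\log n).$$
By (7), $K=(1+o(1))/(2\kappa\sigma^2)$. The hypothesis on $\sigma$ then gives $K\le(\frac12-c_1)\log_2n$ for some $c_1>0$.

Let $e^k=(u^k-X^k,v^k-X^k)$. As long as $k<K$ and $\|e^k\|\le\tau_k$, Proposition 3.3(i) gives
$$\|e^{k+1}\|\le(2+C\tau_k^2)\|e^k\|+Cn^{-1/2}.$$
By (6) and induction, w.h.p.
$$\|e^k\|\le2^Kn^{-1/2+o(1)}\le n^{-c_1+o(1)}=o(\sigma)\qquad\text{for all }k\le K.$$

The functions $X^K$ are $\tau_K$-regular. By Arzelà–Ascoli and dominated convergence, a subsequence converges in $L^2$ to an odd $X$ with $\chi X>0$, $\|X\|\ge c\bar\tau$ and $\mathbb EX^4\le C\bar\tau^4$. For small $\bar\tau$, (3) gives $H(X,X)<G(0)$. This establishes (22).

Now take $\delta$ from Proposition 3.5, applied with $\varepsilon/2$. By Proposition 3.4, a fixed number of steps brings $(X,X)$ within $\delta/2$ of $(\chi,\chi)$. By (22) and Proposition 3.1, w.h.p. the same number of steps brings $(u^K,v^K)$ within $\delta$ of $(\chi,\chi)$. Proposition 3.5 then controls all later iterates.

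Finally, the signs of the sorted vectors $u^0$ and $v^0$ agree with $\chi$ outside a set of measure $o(1)$ w.h.p. Remove this set from $I$ and $J$, and take the cells that meet the remaining sets in positive measure. Undoing the permutations and sign changes gives the claim. ∎

### A.10 Corollary 3.9

Divide $u$ and $v$ by $\sqrt a$. Then (1) and (2) become the objective and surrogate for $xy^\top$, with $\theta=1/a$ and $\lambda=10a/n$. The initialization variance becomes $1/a<1/3\le\sigma_0^2$, and $\lambda\le1$ for large $n$. So Theorem 3.7(ii) applies. ∎
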